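# The Possible Rates of Parameter Convergence in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A small likelihood gap is known to imply recovery of the kernels of a partially observable Markov decision process (POMDP) at rate $n^{-1/2}$, provided that rank conditions hold and no two latent states share an observation distribution. We determine what happens without these conditions. Every ergodic finite POMDP has a rational exponent $\lambda$ such that a likelihood gap $G_n$ places a candidate within $\mathcal O\big(((G_n+\log n)/n)^{1/(2\lambda)}\big)$ of the models equivalent to the truth. For identifiable models with noisy observations and primitive dynamics, no estimator or behavior policy improves this exponent. The rates that occur are then exactly $n^{-1/2}$, $n^{-1/4}$, and $n^{-\alpha}$ for every rational $\alpha\in(0,1/6]$. All of them occur in well-conditioned hidden Markov models in which at most three states share an observation distribution. Under the rank conditions, with $S$ states of which at most $k\ge3$ look alike, the largest exponent is $2^{\Theta(kS)}$. Exponentially large exponents persist on an open set of models with a fixed sparsity pattern, and deciding identifiability is complete for the universal theory of the reals.

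## 1 Introduction

POMDPs describe controlled systems whose state is seen only through a sensor. Model-based methods estimate the transition and observation kernels from a trajectory and then use them for filtering, simulation and planning. The usual fitting criterion is the likelihood, which measures how well a model predicts observations. Whether a good predictor also has the right kernels is a separate question.

Zhang, Amin, Zhang and Jaillet (2026) answer this question for a large class of POMDPs. They show that every candidate with a small likelihood gap has nearly correct kernels, up to relabeling, with error of order $n^{-1/2}$ up to logarithms. Their overcomplete theorem requires invertible transitions, observability from the future, excitation from the past, and pairwise distinct observation columns.

### 1.1 Motivation

The last requirement excludes *aliasing*, in which different states look exactly alike. Aliasing is a basic source of partial observability: two corridors can give the same sensor readings and lead to different rooms.

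Zhang et al. justify the requirement by mixing two aliased states to obtain a different model with the same trajectory law. That argument needs the two states to have the same possible predecessors, as they do when transitions are strictly positive. With sparse transitions, mixing can create negative probabilities, so an aliased model may still be identifiable. Likelihood-based methods benefit from this automatically, because they search only over valid models.

This leads to our question. When the kernels are identifiable at all, at what rate does likelihood convergence force parameter convergence?

### 1.2 Related work

**Kernel recovery.** Bickel et al. (1998) prove asymptotic normality of maximum likelihood in regular hidden Markov models (HMMs). Abraham et al. (2023) study two-state models near independence. Pham et al. (2026) bound parameter error with constants that grow as the emissions approach one another. Shaw et al. (2026) recover POMDPs up to a similarity transformation. Our starting point is Zhang et al. (2026), whose rounding of the parameter space we reuse.

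**Identifiability of HMMs.** The problem goes back to Blackwell and Koopmans (1957). The description of equivalent models by similarity transformations is classical (Gilbert, 1959; Ito et al., 1992; Vanluyten et al., 2008), and Lemma 3.8(a) is a version of it. Weiss and Nadler (2015) characterize identifiability with one aliased pair. Mahajan et al. (2023) describe the structure of aliased HMMs as a long-standing open problem. Zubia and Jansen (2026) study the complexity of HMM identification, and we claim no priority for hardness of identifiability in general. Our completeness result holds within the well-conditioned class, with no constraints on competing models beyond their size.

**Singular rates.** For strongly identifiable finite mixtures, the worst exponent is linear in the number of components (Heinrich and Kahn, 2018). Ho and Nguyen (2016) relate rates in weakly identifiable mixtures to polynomial systems. We take the use of the Hilbert basis theorem and semialgebraic geometry from Belkin and Sinha (2010), and the complex extension of the filter from Han and Marcus (2006). To our knowledge, neither a classification of rates nor an exponentially large exponent was known for HMMs or POMDPs.

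**Nonnegative factorizations.** Our constructions are in the spirit of hardness and universality theorems for nonnegative factorizations and nested polytopes (Vavasis, 2009; Shitov, 2016; Dobbins et al., 2019). Our first- and second-order arguments have counterparts in rigidity theory (Connelly and Whiteley, 1996; Krone and Kubjas, 2021). Repeated squaring is the classical source of large Łojasiewicz exponents (see Kollár, 1999).

### 1.3 Contributions

**A likelihood-to-parameter bound without rank or separation assumptions.** The bound holds for every ergodic POMDP and every candidate. Under identifiability and a positivity condition, its exponent is optimal for all estimators and behavior policies (Theorems 3.3 and 3.5).

**The complete list of rates, and the slowest one.** We determine which exponents occur and how large they can be (Theorems 3.11 and 3.12). Slow rates do not require fine-tuned probabilities (Theorem 3.13).

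**Universality of aliased models.** Our main tool embeds any bounded polynomial system in a well-conditioned HMM, preserving both its solution set and its sensitivity to error (Theorem 3.10). It also determines the complexity of identifiability in this class (Theorem 3.14).

### 1.4 Paper organization

Section 2 fixes notation. Section 3 treats general POMDPs and then aliased ones. Sections 4 and 5 discuss the results and their limits. The longer proofs are in the appendices.

## 2 Problem setup

The state, action and observation sets $\mathcal S,\mathcal A,\Omega$ are finite, with $S=|\mathcal S|$ and $|\Omega|\ge2$. A parameter $\theta=(O,\{T^a\})$ consists of column-stochastic matrices, and $\Theta$ is the polytope of all parameters. An HMM is the case $|\mathcal A|=1$.

Actions follow a policy $\pi(a\mid o)>0$, which is uniform in all our constructions. For a letter $y=(o,a)$, a word $w=y_1\cdots y_j$ and an initial law $\nu$, put
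$$D_o=\operatorname{diag}O(o\mid\cdot),\quad K_y=\pi(a\mid o)T^aD_o,\quad K_w=K_{y_j}\cdots K_{y_1},\quad p_{\theta,\nu}(w)=\mathbf 1^\top K_w\nu .$$
The latent chain has transition matrix $\bar K=\sum_yK_y$.

Stars denote the true model. Throughout, $\bar K^*$ is irreducible and aperiodic with stationary law $d$, and the trajectory $y_{1:n}$ has law $p_*=p_{\theta^*,d}$. The *likelihood gap* of a candidate $(\theta,\nu)$ is $\log p_*(y_{1:n})-\log p_{\theta,\nu}(y_{1:n})$.

The *identified set* is
$$\mathcal F=\{\theta\in\Theta:\ p_{\theta,\nu}=p_*\text{ for some }\nu\}.$$
We call $\theta^*$ *identifiable* if $\mathcal F$ consists of its relabelings.

Norms are Euclidean unless marked, and $x_-=\max\{-x,0\}$. Constants $c,C>0$, and those in $\mathcal O(\cdot)$, may depend on $\theta^*$ and $\pi$ unless called universal. We use semialgebraic choice and Puseux expansions of semialgebraic functions of one variable, as in Bochnak et al. (1998).

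## 3 Main result

### 3.1 General POMDPs

We first reduce the trajectory law to a window of fixed length. Write $p^\ell$ for the vector of probabilities of words of length $\ell$.

**Lemma 3.1.** There is an $\ell$, independent of $\theta^*$, such that for every word $w$ and all $(\theta,\nu)$,
$$|p_{\theta,\nu}(w)-p_*(w)|\le C_w\|p^\ell_{\theta,\nu}-p^\ell_*\|.$$

*Proof.* Consider the ideal generated by all polynomials $p_{\theta,\nu}(w)-p_{\theta',\nu'}(w)$. By the Hilbert basis theorem, those with $|w|\le\ell$ generate it for some $\ell$. Polynomial coefficients are bounded on the compact parameter set. Probabilities of shorter words are marginals of $p^\ell$. ∎

Define $r(\theta)=\min_\nu\|p^\ell_{\theta,\nu}-p^\ell_*\|$. This function is Lipschitz and semialgebraic, and its zero set is $\mathcal F$. Enlarging $\ell$ changes it by a bounded factor.

**Proposition 3.2.** There is a least $\lambda$ for which $\operatorname{dist}(\theta,\mathcal F)^\lambda\le Cr(\theta)$ holds on $\Theta$ for some $C$. It is rational and at least $1$.

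*Proof.* For small $s>0$, let $\omega(s)=\min\{r(\theta):\operatorname{dist}(\theta,\mathcal F)\ge s\}$. This function is positive, semialgebraic and $\mathcal O(s)$. Hence $\omega(s)=(c+o(1))s^\lambda$ for a rational $\lambda\ge1$. ∎

We call $\lambda=\lambda(\theta^*)$ the *recovery exponent*.

**Theorem 3.3.** Let $n\ge2$, $G_n\ge0$, $\delta\in(0,1)$ and $H_n=G_n+\log(n/\delta)$. With probability at least $1-\delta$, every candidate with likelihood gap at most $G_n$ satisfies
$$\operatorname{dist}(\theta,\mathcal F)\le C\,(H_n/n)^{1/(2\lambda)} .$$
A minimum-distance estimator satisfies the same bound with $\log(4/\delta)$ in place of $H_n$.

*Proof.* See Appendix A.

The matching lower bound uses the following condition, which allows sparse transitions.

**Assumption 3.4 (Positivity).** All entries of $O^*$ are positive. For some $j$, every product of $j$ true transition matrices has positive entries.

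**Theorem 3.5.** Let $\theta^*$ be identifiable and satisfy Assumption 3.4. For every $1\le G_n\le n$ there is a candidate $(\theta,\nu)$ with
$$\operatorname{dist}(\theta,\mathcal F)\ge c\,(G_n/n)^{1/(2\lambda)},\qquad \mathrm{KL}(p_*^n\,\|\,p^n_{\theta,\nu})\le G_n/50 .$$
Its likelihood gap is at most $G_n$ with probability at least $7/8$. For $G_n=1$, every estimator has error at least $\frac c2n^{-1/(2\lambda)}$, modulo relabeling, with probability at least $0.45$ under one of the two models.

These conclusions remain true if the actions are chosen by any history-dependent policy, with the same initial laws.

*Proof.* See Appendix B.

In this setting we say that $\theta^*$ has *rate* $n^{-1/(2\lambda)}$. Some exponents cannot occur.

**Proposition 3.6.** If $\theta^*$ is identifiable, then $\lambda\in\{1,2\}$ or $\lambda\ge3$.

*Proof.* See Appendix B.

### 3.2 Aliased POMDPs

An *alias class* is a maximal set of states with the same observation column. We now keep the rank conditions of Zhang et al. (2026) and allow classes with more than one state.

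**Assumption 3.7 (Nondegeneracy).** Every $T^a_*$ is invertible, the rows $\mathbf 1^\top K^*_w$ span $\mathbb R^S$, and the vectors $K^*_wd$ span $\mathbb R^S$.

Our main examples also satisfy the quantitative versions. Call a model *well conditioned* if the following hold for a universal constant $C$.

1. For every $a$, both $T^a$ and the matrix with rows $\mathbf 1^\top D_{o'}T^aD_o$ have $S$ singular values at least $S^{-C}$.
2. $\sum_{|w|=4}|x^\top K_wd|\ge S^{-C}\|x\|$ for all $x$.
3. $\min_sd(s)\ge S^{-C}$, and some state is entered with probability at least $1/8$ from every state under every action.

Under the uniform policy, these give all hypotheses of the overcomplete theorem of Zhang et al. except distinct columns. The forward window is $2$ and the backward window is $4$.

A *gauge* is an invertible matrix $V$ with $\mathbf 1^\top V=\mathbf 1^\top$ that is block diagonal over the alias classes. Put $\theta^V=(O^*,\{V^{-1}T^a_*V\})$. Let $\operatorname{neg}(V)$ be the largest negative part of an entry of $\theta^V$.

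**Lemma 3.8.** Suppose Assumption 3.7 holds.

(a) $\mathcal F$ consists of the relabelings of the models $\theta^V$ with $\operatorname{neg}(V)=0$. Moreover, $\theta^{V'}$ is a relabeling of $\theta^V$ exactly when $V^{-1}V'$ is a permutation matrix.

(b) If $\theta^*$ is identifiable, then $\lambda$ is the least $\kappa\ge1$ such that $\|V-I\|^\kappa\le C\operatorname{neg}(V)$ for all gauges near $I$.

*Proof.* See Appendix C.

With distinct columns the only gauge is $I$, so $\lambda=1$. This is the rate of Zhang et al. In general, that rate is characterized by linear inequalities.

**Corollary 3.9.** An identifiable nondegenerate model has $\lambda=1$ exactly when there is no nonzero block-diagonal $X$ with $\mathbf 1^\top X=0$ such that, for every $a$, the matrix $T^a_*X-XT^a_*$ is nonnegative at every zero of $T^a_*$.

*Proof.* We have $(I+X)^{-1}T(I+X)=T+TX-XT+\mathcal O(\|X\|^2)$. If such an $X$ exists, then $\operatorname{neg}(I+tX)=\mathcal O(t^2)$. Otherwise compactness gives $\operatorname{neg}(I+X)\ge c\|X\|$ for small $X$. Apply Lemma 3.8(b). ∎

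Beyond first order, the nonnegativity constraints can express any polynomial system.

**Theorem 3.10 (Universality).** Let $f_1,\dots,f_J$ be integer polynomials, let $Z=\{z\in[0,1]^N:f_j(z)\ge0\text{ for all }j\}$, and let $z^*\in Z$. There is a well-conditioned HMM, satisfying Assumptions 3.4 and 3.7 and with alias classes of size at most three, such that:

(a) $\mathcal F$ modulo relabeling is homeomorphic to $Z$;

(b) if $Z=\{z^*\}$, then $\lambda$ is the least $\kappa\ge1$ such that $\|z-z^*\|^\kappa\le C\max_jf_j(z)_-$ for $z\in[0,1]^N$ near $z^*$.

*Proof.* See Appendices D and E.

We can now state the classification.

**Theorem 3.11 (All possible rates).** The recovery exponents of identifiable POMDPs are exactly
$$\{1,2\}\cup\big(\mathbb Q\cap[3,\infty)\big).$$
Under Assumption 3.4, the possible rates are therefore $n^{-1/2}$, $n^{-1/4}$, and $n^{-\alpha}$ for rational $\alpha\in(0,1/6]$. Each is attained by a well-conditioned HMM with alias classes of size at most three.

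*Proof.* See Appendix F.

**Theorem 3.12 (The slowest rate).** There are universal constants $c,C,S_0$ such that the following holds for $S\ge S_0$ and $3\le k\le S$. Consider identifiable nondegenerate POMDPs with at most $S$ states and alias classes of size at most $k$.

(a) Every such model has $\lambda\le16^{kS}$.

(b) Some such model is well conditioned, satisfies Assumption 3.4, and has $\lambda\ge2^{ckS}$.

(c) For the model in (b), there is a candidate at distance at least $S^{-C}$ from $\mathcal F$ whose $n$-step law is within total variation $nS^C2^{-2^{ckS}}$ of the truth, for every $n$.

*Proof.* See Appendix G.

Thus recovery can require doubly exponentially many observations, even though the model is identifiable and well conditioned. Slow rates also survive perturbation of the nonzero probabilities.

**Theorem 3.13 (Slow rates on an open set).** For every $N\ge1$ there are a partition of $26N+1$ states into classes of size at most three, and a zero pattern, with the following property. Fix any positive $O$ with these alias classes. Every invertible stochastic $T$ with exactly this zero pattern gives an identifiable HMM satisfying Assumptions 3.4 and 3.7. On a nonempty relatively open set of such $T$, the recovery exponent is $2^N$.

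*Proof.* See Appendix H.

Finally, we consider the decision problem. The class $\forall\mathbb R$ consists of the complements of problems that reduce in polynomial time to solving real polynomial inequalities. It contains coNP.

**Theorem 3.14.** Deciding whether a nondegenerate HMM with rational kernels is identifiable is $\forall\mathbb R$-complete. Hardness holds for well-conditioned models with alias classes of size at most three. It also holds for binary observations, and for observations that are a deterministic function of the state.

*Proof.* See Appendix I.

## 4 Discussion

Identifiability alone converts a likelihood gap into a parameter error that decays as a power of $n$. No rank condition on the transitions is needed for this.

Under the rank conditions, distinct observation columns force the power to be $1/2$. Once three states may look alike, the trajectory law determines the model only up to a gauge, and nonnegativity must determine the gauge. Those constraints can propagate an error $\varepsilon$ to $\varepsilon^{1/2}$, then to $\varepsilon^{1/4}$, and so on through the state space. By Theorem 3.5, better data collection cannot repair this loss in the exponent.

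## 5 Limitations and future work

The constants in Theorems 3.3 and 3.5 depend on the model and are not explicit. For distinct columns, the polynomial constants of Zhang et al. (2026) are more informative.

Theorem 3.5 uses Assumption 3.4. When some observation sequences are impossible, Theorem 3.3 still holds but may not be sharp. We do not classify those rates.

For large $k$, Theorem 3.12(b) uses $\mathcal O(kS)$ actions. For a single action and unrestricted aliasing, we prove only that the largest exponent under Assumption 3.7 lies between $2^{cS}$ and $16^{S^2}$.

## References

- K. Abraham, É. Gassiat, Z. Naulet. Fundamental limits for learning hidden Markov model parameters. *IEEE Trans. Inf. Theory*, 2023.
- M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is ∃ℝ-complete. *J. ACM*, 2022.
- M. Belkin, K. Sinha. Polynomial learning of distribution families. *FOCS*, 2010.
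- P. Bickel, Y. Ritov, T. Rydén. Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.*, 1998.
- D. Blackwell, L. Koopmans. On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*, 1957.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- R. Connelly, W. Whiteley. Second-order rigidity and prestress stability for tensegrity frameworks. *SIAM J. Discrete Math.*, 1996.
- M. Dobbins, A. Holmsen, T. Miltzow. A universality theorem for nested polytopes. arXiv:1908.02213, 2019.
- E. Gilbert. On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*, 1959.
- G. Han, B. Marcus. Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. Inf. Theory*, 2006.
- P. Heinrich, J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 2018.
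- N. Ho, X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.*, 2016.
- H. Ito, S. Amari, K. Kobayashi. Identifiability of hidden Markov information sources and their minimum degrees of freedom. *IEEE Trans. Inf. Theory*, 1992.
- J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.*, 1999.
- R. Krone, K. Kubjas. Uniqueness of nonnegative matrix factorizations by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 2021.
- G. Mahajan, S. Kakade, A. Krishnamurthy, C. Zhang. Learning hidden Markov models using conditional samples. *COLT*, 2023.
- T. Pham, D. Le, A. Rinaldo, N. Ho. The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680, 2026.
- S. Shaw, T. Manderson, C. Kessens, N. Roy. Toward learning POMDPs beyond full-rank actions and state observability. arXiv:2601.18930, 2026.
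- Y. Shitov. A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068, 2016.
- B. Vanluyten, J. Willems, B. De Moor. Equivalence of state representations for hidden Markov models. *Systems Control Lett.*, 2008.
- S. Vavasis. On the complexity of nonnegative matrix factorization. *SIAM J. Optim.*, 2009.
- R. Weiss, B. Nadler. Learning parametric-output HMMs with two aliased states. *ICML*, 2015.
- J. Zhang, S. Amin, J. Zhang, P. Jaillet. From likelihood convergence to parameter convergence in POMDPs. arXiv:2611.12575, 2026.
- M. Zubia, N. Jansen. On the computational complexity of hidden Markov model identification. arXiv:2610.09104, 2026.

## Appendix A

We prove Theorem 3.3. By enlarging $C$, we may assume $n\ge\ell$.

**Step 1: Concentration under the truth.** Cut the trajectory into $N=\lfloor n/\ell\rfloor$ blocks of length $\ell$, and let $\hat p$ be their empirical law. By geometric ergodicity, the Doob martingale of each block count has bounded increments. Azuma's inequality shows that
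$$\mathcal E=\{\|\hat p-p^\ell_*\|\le\rho\},\qquad \rho=C\sqrt{\log(4/\delta)/n},$$
has probability at least $1-\delta/2$. On $\mathcal E$, any minimizer of $\|p^\ell_{\theta,\nu}-\hat p\|$ has $r(\theta)\le2\rho$. Proposition 3.2 gives the claim about the minimum-distance estimator.

**Step 2: One candidate.** Fix $(\theta,\nu)$ with $r=r(\theta)\ge2\rho$. The set of vectors $p^\ell_{\theta,\nu'}$ is convex as $\nu'$ varies. Hence some unit vector $\psi$ satisfies $\langle\psi,p^\ell_{\theta,\nu'}-p^\ell_*\rangle\ge r$ for all $\nu'$.

Under the candidate, the law of each block given the earlier ones is $p^\ell_{\theta,\nu'}$ for some $\nu'$. On $\mathcal E$ we have $\langle\psi,\hat p-p_*^\ell\rangle\le r/2$. Azuma's inequality therefore gives $\mathbb P_{\theta,\nu}(\mathcal E)\le e^{-Nr^2/8}$. Changing measure,
$$\mathbb P_*(\mathcal E,\ \text{gap}\le G_n+3)\le e^{G_n+3-Nr^2/8}.\tag{1}$$

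**Step 3: All candidates.** In each probability vector of a candidate, round the entries up to multiples of $1/(n\max\{S,|\Omega|\})$ and renormalize. There are at most $n^C$ outcomes. Each entry moves by $\mathcal O(1/n)$ and shrinks by a factor of at most $1+1/n$.

The likelihood is a sum of products of $2n+1$ entries, so rounding raises the gap by at most $3$. It changes $r$ by $\mathcal O(1/n)$. Take a union bound in (1) over the rounded candidates with $r\ge C\sqrt{H_n/n}$. With probability at least $1-\delta$, every candidate with gap at most $G_n$ then has $r=\mathcal O(\sqrt{H_n/n})$. Apply Proposition 3.2. ∎

## Appendix B

We prove Theorem 3.5 and Proposition 3.6.

Near $\theta^*$, the eigenvalue $1$ of $\bar K$ is simple and the stationary law $d_\theta$ is analytic in $\theta$. Write $p_\theta=p_{\theta,d_\theta}$.

Let $(z-1)g(z)$ be the characteristic polynomial of $\bar K$. Cayley–Hamilton gives $d_\theta=g(\bar K)\nu/g(1)$ for every law $\nu$. So $d_\theta$ is an affine combination of the vectors $\bar K^j\nu$, $j<S$, with bounded coefficients. Also,
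$$p_{\theta,\bar K^j\nu}(w)-p_*(w)=\sum_{|u|=j}\big(p_{\theta,\nu}(uw)-p_*(uw)\big).$$
Lemma 3.1 now gives, for $\theta\in\Theta$ near $\theta^*$,
$$|p_\theta(w)-p_*(w)|\le C_w\,r(\theta).\tag{2}$$

The constant in (2) depends on $w$. The next lemma removes this dependence along a curve.

**Lemma B.1.** Suppose Assumption 3.4 holds. Let $\theta(t)$ be analytic at $0$, with $\theta(0)=\theta^*$. Suppose that $\theta(t)\in\Theta$ and $r(\theta(t))=\mathcal O(t^m)$ for small $t\ge0$. Then $\mathrm{KL}(p_*^n\|p_{\theta(t)}^n)\le Cnt^{2m}$ for small $t\ge0$ and all $n$. The same bound holds under every history-dependent policy.

*Proof.* Write $K_w^*=\Pi_w\operatorname{diag}(c_w)$, where $c_w^\top=\mathbf 1^\top K^*_w$ and $\Pi_w$ is column stochastic. The matrices $K^*_w$ with $|w|=j$ are positive. This has two consequences:

- The ratio of any two entries of $c_w$ is at most a constant $R$, uniformly in $w$.
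- By Birkhoff's contraction theorem, the columns of $\Pi_w$ are within $\ell_1$ distance $\varepsilon_h$ of one another when $|w|=h$, where $\varepsilon_h\to0$.

Let $\mathcal N$ be the set of complex vectors with sum one that lie within $\ell_1$ distance $1/(2R)$ of the simplex. Scale $c_w$ to have entries in $[1,R]$. For $b\in\mathcal N$ we have $|c_w^\top b|\ge1/2$. The vector $\operatorname{diag}(c_w)b/c_w^\top b$ thus has sum one and $\ell_1$ norm at most $3R$. Hence the Bayes update $K^*_wb/\mathbf 1^\top K_w^*b$ is within $3R\varepsilon_h$ of a column of $\Pi_w$. Fix $h$ with $3R\varepsilon_h\le1/(4R)$.

By compactness, the following hold for all $t$ in a small complex disc:

- $d_{\theta(t)}\in\mathcal N$.
- Updates of length $h$ under $\theta(t)$ map $\mathcal N$ into itself.
- For $|w|\le h$ and $b\in\mathcal N$, the quantity $|\mathbf 1^\top K_w(t)b|$ is bounded above and away from zero.

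It follows that all conditional probabilities $p_{\theta(t)}(y\mid u)$ are holomorphic on this disc and bounded uniformly in the history $u$. By (2), each differs from $p_*(y\mid u)$ by a function vanishing to order at least $m$ at $0$. The Schwarz lemma bounds the difference by $C|t|^m$, uniformly in $u$.

The true conditional probabilities are bounded below, so each conditional divergence is $\mathcal O(t^{2m})$. Sum these by the chain rule. The law of the next observation given the history does not depend on the policy, which proves the last claim. ∎

**Proof of Theorem 3.5.** Choose semialgebraically a minimizer $\theta_s$ in the definition of $\omega(s)$. As $s\downarrow0$ it converges to a point of $\mathcal F$, which we relabel to be $\theta^*$. For some integer $q$, the substitution $s=t^q$ makes the curve analytic at $0$.

We have $\operatorname{dist}(\theta_s,\mathcal F)\ge s$, and Lemma B.1 gives $\mathrm{KL}\le Cns^{2\lambda}$. Take $s=c(G_n/n)^{1/(2\lambda)}$ with $c$ small.

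The expected negative part of the gap is at most the total variation distance, which is at most $\sqrt{\mathrm{KL}/2}$. The expected positive part is therefore at most $G_n/50+\sqrt{G_n}/10\le G_n/8$. Markov's inequality gives the claim about the gap. For $G_n=1$ the total variation distance is at most $0.1$, and Le Cam's two-point bound finishes the proof. ∎

**Proof of Proposition 3.6.** Near $0$, the set $\Theta-\theta^*$ agrees with a polyhedral cone $\mathcal C$. Expand
$$f(x)=p^\ell_{\theta^*+x}-p^\ell_*=Jx+Q(x)+\mathcal O(\|x\|^3),$$
with $J$ linear and $Q$ quadratic. By (2), $\|f(x)\|$ is comparable to $r(\theta^*+x)$.

The curve above gives points $x_s\to0$ in $\mathcal C$ with $\|f(x_s)\|=\mathcal O(\|x_s\|^\lambda)$. Pass to a sequence along which $x_s/\|x_s\|\to v\in\mathcal C$.

If $\lambda>1$, then $Jv=0$. Thus $f(tv)=\mathcal O(t^2)$, and so $\lambda\ge2$.

If $\lambda>2$, then also $J(x_s/\|x_s\|^2)\to-Q(v)$. The cone $J\mathcal C$ is polyhedral and hence closed, so $-Q(v)=Jv'$ for some $v'\in\mathcal C$. Thus $f(tv+t^2v')=\mathcal O(t^3)$, and so $\lambda\ge3$. ∎

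## Appendix C

We prove Lemma 3.8.

Choose words $u_1,\dots,u_S$, with $u_1$ empty, such that the matrix $A_*$ with rows $\mathbf 1^\top K^*_{u_i}$ is invertible. Choose words $v_1,\dots,v_S$ such that the matrix $B_*$ with columns $K^*_{v_j}d$ is invertible.

For $\theta\in\Theta$, let $\varepsilon=r(\theta)$, attained at $\nu$. Define $A_\theta$ and $B_\theta$ in the same way from $(\theta,\nu)$. Lemma 3.1 gives
$$A_\theta B_\theta=A_*B_*+\mathcal O(\varepsilon),\qquad A_\theta K_yB_\theta=A_*K^*_yB_*+\mathcal O(\varepsilon).$$
For small $\varepsilon$, both $A_\theta$ and $B_\theta$ therefore have bounded inverses.

Put $V_0=A_*^{-1}A_\theta$. Then $\mathbf 1^\top V_0=\mathbf 1^\top$ and $V_0K_y=K^*_yV_0+\mathcal O(\varepsilon)$. Divide by $\pi(a\mid o)$ and sum over $o$ to get $V_0T^a=T^a_*V_0+\mathcal O(\varepsilon)$. Since $T^a_*$ is invertible, these relations give $V_0D_o=D_o^*V_0+\mathcal O(\varepsilon)$. Entrywise,
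$$(V_0)_{ss'}\big(O(o\mid s')-O^*(o\mid s)\big)=\mathcal O(\varepsilon).\tag{3}$$

**Part (a).** Suppose $\varepsilon=0$. By (3), column $s'$ of $V_0$ is supported on one alias class, whose observation column is $O(\cdot\mid s')$. Since $V_0$ is invertible, permuting its columns gives a gauge $V$. Thus $\theta$ is a relabeling of $\theta^V$.

Conversely, a gauge commutes with every $D_o^*$, so $\theta^V$ has operators $V^{-1}K_y^*V$. If $\operatorname{neg}(V)=0$, then $\theta^V\in\Theta$. Its stationary law must be $V^{-1}d$, because the eigenvalue $1$ is simple. Hence its trajectory law is $p_*$.

The last claim of (a) follows from $A_{\theta^V}=A_*V$, since a relabeling permutes the columns of this matrix.

**Part (b).** Suppose the gauge inequality holds with exponent $\kappa$, and let $\theta$ be near $\theta^*$. Then $V_0$ is near $I$. By (3), $O=O^*+\mathcal O(\varepsilon)$, and the entries of $V_0$ between different classes are $\mathcal O(\varepsilon)$.

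Move each such entry to the diagonal of its column. This gives a gauge $V$ with $\theta=\theta^V+\mathcal O(\varepsilon)$, and hence with $\operatorname{neg}(V)=\mathcal O(\varepsilon)$. It follows that $\|\theta-\theta^*\|=\mathcal O(\varepsilon^{1/\kappa})$. By relabeling and compactness, $\lambda\le\kappa$.

Conversely, let $V$ be a gauge near $I$ and put $\varepsilon=\operatorname{neg}(V)$. Some $\theta\in\Theta$ is within $\mathcal O(\varepsilon)$ of $\theta^V$. Since $d>0$, the vector $V^{-1}d$ is a probability law, and using it shows $r(\theta)=\mathcal O(\varepsilon)$. Hence $\|\theta^V-\theta^*\|=\mathcal O(\varepsilon^{1/\lambda})$. Since $V=A_*^{-1}A_{\theta^V}$, the same bound holds for $\|V-I\|$. ∎

## Appendix D

This appendix shows how to force every valid gauge to be triangular. A *template* consists of the following data.

- A partition of the states into *cells*, each of size at least two, and singletons. Each cell $c$ has its own list of $|c|$ singletons, called its *markers*.
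- An observation kernel $O$ whose alias classes are the parts of this partition.
- For each cell, a transitive set of positions above the diagonal. Let $\mathcal B_c$ be the group of matrices with positive diagonal whose other entries vanish outside these positions. Let $\mathcal U_c$ be its subgroup with unit diagonal.
- Invertible real matrices $R^a$ with column sums one. Their blocks $F_c$, from $c$ to its markers, and $P_c$, from the markers to $c$, belong to $\mathcal B_c$ and do not depend on $a$.

Let $U$ range over block-diagonal matrices with a block in $\mathcal U_c$ on each cell and $1$ on each singleton. Let $\operatorname{viol}(U)$ be the largest negative part of an entry of the matrices $U^{-1}R^aU$. Put $\mathcal Z=\{U:\operatorname{viol}(U)=0\}$.

If $U$ has positive column sums, rescale its columns to sum to one and call the result $\tilde U$. Put $\theta(U)=(O,\{\tilde U^{-1}R^a\tilde U\})$.

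**Lemma D.1.** Suppose $\mathcal Z$ is compact and its elements have positive column sums. Let $U^*\in\mathcal Z$, and suppose $\theta^*=\theta(U^*)$ is ergodic. Then:

(a) $\theta^*$ is nondegenerate.

(b) The map $U\mapsto\theta(U)$ is a homeomorphism from $\mathcal Z$ onto $\mathcal F$ modulo relabeling.

(c) If $\mathcal Z=\{U^*\}$, then $\lambda$ is the least $\kappa\ge1$ with $\|U-U^*\|^\kappa\le C\operatorname{viol}(U)$ near $U^*$.

*Proof.* (a) Each $T^a_*$ is similar to $R^a$ and so is invertible. The span of the matrices $K_w^*$ is an algebra containing $T^a_*$, its inverse, and hence every $D_o$. It therefore contains the coordinate projector $E_c$ of every part $c$.

For a singleton $s$, we have $\mathbf 1^\top E_s=e_s^\top$ and $E_sd=d(s)e_s$. As $s$ ranges over the markers of a cell $c$, the rows $e_s^\top T^a_*E_c$ span the coordinates of $c$, because $F_c$ is invertible. So do the columns $E_cT^a_*e_s$, because $P_c$ is invertible. This gives both spanning conditions.

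(b) For a gauge $V$, put $W=\tilde U^*V$, so that $V^{-1}T^a_*V=W^{-1}R^aW$. Among the blocks of this matrix are $Y=F_cW_c$ and $Y'=W_c^{-1}P_c$. Their product $YY'=F_cP_c$ lies in $\mathcal B_c$.

Suppose $\operatorname{neg}(V)=0$. Since $Y$ is nonnegative and invertible, we can permute the columns of $W_c$ so that $Y$ has positive diagonal. At every position $(i,j)$ where all of $\mathcal B_c$ vanishes,
$$0=(YY')_{ij}\ge Y_{ii}Y'_{ij}\ge0.\tag{4}$$
So $Y'_{ij}=0$. Being triangular, nonnegative and invertible, $Y'$ lies in $\mathcal B_c$. Hence $W_c=P_c(Y')^{-1}\in\mathcal B_c$, and $W=\tilde U$ for some $U\in\mathcal Z$.

Conversely, every $U\in\mathcal Z$ gives a gauge $(\tilde U^*)^{-1}\tilde U$ with $\operatorname{neg}=0$. Two invertible upper triangular matrices cannot differ by a nontrivial column permutation. By Lemma 3.8(a), the map is thus a continuous bijection from a compact space to a Hausdorff space.

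(c) Let $V$ be near $I$ and put $\varepsilon=\operatorname{neg}(V)$. The entries of $Y$ and $Y'$ are bounded and at least $-\varepsilon$. Their diagonals are bounded away from zero. The argument in (4) now gives $Y'_{ij}=\mathcal O(\varepsilon)$.

Hence $W=\tilde U+\mathcal O(\varepsilon)$ for some $U$ near $U^*$ with $\operatorname{viol}(U)=\mathcal O(\varepsilon)$. Conversely, every $U$ near $U^*$ gives a gauge whose value of $\operatorname{neg}$ is comparable to $\operatorname{viol}(U)$. Since $U\mapsto\tilde U$ is locally bi-Lipschitz, Lemma 3.8(b) finishes the proof. ∎

## Appendix E

We prove Theorem 3.10.

**Step 1: Registers.** A *register* of shape $p\times q$ is a cell of size $p+q$ with
$$U_c=\begin{pmatrix}I_p&X\\0&I_q\end{pmatrix}.$$
Take $F_c$ to be a positive multiple of $I$. Take $P_c$ to be a positive multiple of the displayed matrix with $X=\mathbf 1\mathbf 1^\top$. The conditions $F_cU_c\ge0$ and $U_c^{-1}P_c\ge0$ then say exactly that all entries of $X$ lie in $[0,1]$.

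**Step 2: Links.** Consider a source register $X$ and a different target register $X'$. A block $M$ from the source to the target transforms as follows:
$$M=\begin{pmatrix}A&B\\ \Gamma&D\end{pmatrix},\qquad U_{c'}^{-1}MU_c=\begin{pmatrix}A-X'\Gamma&B+AX-X'D-X'\Gamma X\\ \Gamma&\Gamma X+D\end{pmatrix}.$$

Let $x$ be column $j$ of $X$, and let $x'$ be row $i$ of $X'$, written as a column. A *link* is an inequality
$$b+\alpha^\top x-\beta^\top x'-x'^\top\Gamma x\ge0,\qquad\text{where }\beta\ge0,\ \Gamma\ge0,\ \alpha\ge\Gamma^\top\mathbf 1.\tag{5}$$
We require the absolute values of its coefficients to sum to at most $6$.

Set $A=\mathbf 1\alpha^\top$ and $D=\beta\mathbf 1^\top$. Set $B_{ij}=b$, and set all other entries of $B$ to $6$. One entry of the transformed block is then the left side of (5). All its other entries are nonnegative whenever the registers have entries in $[0,1]$.

**Step 3: The template.** Take any system of registers and links that has a solution. Assign the links to actions so that no action has two links with the same source and target. Add the markers and one more singleton $\star$, called the hub.

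Let $N^a$ contain the unscaled marker blocks of Step 1, the link blocks of action $a$, and an entry $1$ from the hub to each marker. Its other entries are zero. With $\eta=1/(12S)$, put
$$R^a=\tfrac34I+\tfrac14\Big(\eta N^a+e_\star\big(\mathbf 1^\top-\eta\mathbf 1^\top N^a\big)\Big).$$
Use one observation for each part of the partition, with $D_o=\frac12E_o+\frac1{2|\Omega|}I$.

The hub row of $R^a$ has all entries at least $1/8$, so it imposes no constraint when $U\ge0$. Therefore $\mathcal Z$ is exactly the solution set of the register system. On bounded sets, $\operatorname{viol}(U)$ is comparable to the largest violation of a link or of a bound $0\le X_{ij}\le1$.

For $U\in\mathcal Z$, each transition matrix of $\theta(U)$ is $\frac34I$ plus one quarter of a stochastic matrix. Hence $\|(T^a)^{-1}\|_{1\to1}\le2$, and $R^a$ is invertible. Under every action:

- every state moves to the hub with probability at least $1/8$;
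- the hub moves to each marker with probability $\eta/4$;
- the $i$th marker of a cell moves to the $i$th state of that cell with probability at least $\eta/4$.

Thus all products of three transition matrices are positive, and $\min_sd(s)\ge\eta^2/128$. Assumption 3.4 holds and Lemma D.1 applies.

**Step 4: Conditioning.** We have $E_o=2D_o-|\Omega|^{-1}\sum_{o'}D_{o'}$. The blocks of $T^a$ between a cell and its markers are $\frac\eta4\tilde U_c$ and $\tilde U_c^{-1}P_c$. Both have inverses of norm polynomial in $S$. Also $T^a_{ss}\ge3/4$ for each singleton $s$.

Consequently any vector $x$ can be recovered, with polynomially bounded coefficients, from the numbers $\mathbf 1^\top E_{o'}T^aE_ox$. The same then holds for the numbers $\mathbf 1^\top D_{o'}T^aD_ox$. This proves condition 1 of well-conditioning.

In the same way, $(T^{a'})^\top x$, and hence $x$, can be recovered from the numbers $x^\top T^{a'}D_{o'}T^aD_od$, for any $a,a'$. Averaging over $a,a'$ proves condition 2 with words of length two. The sum over words of length four is no smaller, by the triangle inequality and $\bar Kd=d$. Condition 3 was shown in Step 3.

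**Step 5: Arithmetic with one action.** Give each scalar variable a $1\times1$ register. Suppose an inequality has the form (5), where $x$ and $x'$ each list at most two distinct variables. An empty list can be filled by any variable with coefficient zero.

Create a column register for $x$ and a row register for $x'$. Tie each of their entries to its variable by two opposite links. Put the desired link between the two new registers. All cells have size at most three, and no ordered pair of cells carries two links, so one action suffices.

In this way we can impose
$$x\ge y,\qquad x=0,\qquad x=1,\qquad \bar x=1-x,\qquad z=(x+y)/2.$$
To impose $z=xy$, introduce $\bar x$, $\bar y$ and $s=(z+\bar x)/2$, and require
$$x-z-\bar yx\ge0,\qquad -1+x+2s-yx\ge0.$$
Both have the form (5). They say $z\le xy$ and $z\ge xy$, respectively.

Write $f_j=f_j^+-f_j^-$, where both terms are sums of monomials with coefficient one, repetitions allowed. Pad both sums with zeros to the same length $2^e$. Then $2^{-e}f_j^\pm$ can be computed by products and averages, with all intermediate values in $[0,1]$. Impose $2^{-e}f_j^+\ge2^{-e}f_j^-$.

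The solutions of the register system form the graph of a polynomial map on $Z$. Choose $U^*$ to be the solution over $z^*$. Lemma D.1(b) proves part (a).

For part (b), suppose $\operatorname{viol}(U)=\varepsilon$, and clip the input variables to a point $z\in[0,1]^N$. By induction along the computation, every register entry is within $\mathcal O(\varepsilon)$ of its exact value at $z$. In particular, $\max_jf_j(z)_-=\mathcal O(\varepsilon)$. Conversely, the exact values at $z$ give $\operatorname{viol}=\mathcal O(\max_jf_j(z)_-)$. The two error bounds therefore hold for the same exponents $\kappa\ge1$. Apply Lemma D.1(c). ∎

The number of states is linear in the number of variables and operations.

## Appendix F

We prove Theorem 3.11. Propositions 3.2 and 3.6 show that no other exponent occurs. By Theorem 3.10, it remains to find a polynomial system with a unique solution for each listed exponent. For $\lambda\in\{1,2\}$, use $z^\lambda=0$.

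For rational $\lambda\ge3$, write $\lambda=b+1+j/q$ with integers $b\ge2$ and $0\le j<q$. On $[0,1]^{q+1}$, impose
$$z_i\le z_0\ \ (1\le i\le q),\qquad z_0z_{i+1}=z_1z_i\ \ (1\le i<q),\qquad z_q=z_0^2,\qquad z_0^bz_j=0 .$$

If $z_0=t>0$, the middle equations force $z_i=t^{1+i/q}$. This point violates only the last equation, and does so by $t^\lambda$. Hence $0$ is the unique solution, and the exponent is at least $\lambda$.

For the reverse bound, take $z$ near $0$ with largest violation $\varepsilon$, and put $t=z_0$. Since $\|z\|=\mathcal O(t+\varepsilon)$, it suffices to show $\varepsilon\ge ct^\lambda$ when $t>0$.

Fix a small $\gamma>0$. If $\varepsilon\ge\gamma t^3$, we are done, because $\lambda\ge3$. Otherwise put $\rho=z_1/t\in[0,2]$. Then $|z_{i+1}-\rho z_i|\le\gamma t^2$, so
$$z_i=\rho^it+\mathcal O(\gamma t^2).$$
The equation for $z_q$ gives $\rho^q\ge t/2$ when $\gamma$ is small. Hence $z_j\ge t^{1+j/q}/4$, and the last equation gives $\varepsilon\ge t^\lambda/4$. ∎

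## Appendix G

We prove Theorem 3.12.

**Part (a).** We use the following theorem of Kollár (1999). Let $\Phi$ be the maximum of finitely many real polynomials of degree at most $D$ in $N$ variables. Suppose $\Phi(0)=0$ and $\Phi>0$ on a punctured neighborhood of $0$. Then $\Phi(x)\ge c\|x\|^\kappa$ near $0$, where
$$\kappa=\binom{N-1}{\lfloor(N-1)/2\rfloor}D^N.$$

Take as variables the entries of two block-diagonal matrices $V$ and $W$, so that $N\le2kS$. Let $\Phi$ be the maximum of the entries of
$$\pm(WV-I),\qquad \pm(\mathbf 1^\top V-\mathbf 1^\top),\qquad -WT^a_*V\quad(a\in\mathcal A).$$
By identifiability and Lemma 3.8(a), $(I,I)$ is an isolated zero of $\Phi$. For a gauge, $\Phi(V,V^{-1})=\operatorname{neg}(V)$. With $D=2$, Lemma 3.8(b) gives $\lambda\le4^N\le16^{kS}$.

**Part (b).** We build a chain of variables in $[0,1]$. At each step we require either $z_{i+1}\ge z_i^2$ or $z_{i+1}\ge z_i$, and we require the last variable to be at most $0$. The only solution is $z=0$.

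Suppose $M$ of the steps are squarings. Starting from $z_1=t$ with equality at every step violates only the last constraint, by $t^{2^M}$. Hence $\lambda\ge2^M$. It remains to achieve $M\ge ckS$.

For $k<6$, Step 5 of Appendix E gives $M\ge cS$.

For $k\ge6$, put
$$h=\lfloor\min\{k/3,(S-1)/12\}\rfloor,\qquad m=\lfloor(S-1)/(12h)\rfloor .$$
Take $m$ registers of shape $2h\times h$, each with a twin of shape $h\times2h$. With markers and hub, this uses $12hm+1\le S$ states. Give each link its own action.

Tie each twin, entry by entry, to the transpose of its register. We can then impose (5) with $x$ and $x'$ equal to any two columns of the original registers, including the same column twice. In each column, require the last $h$ entries to be the complements of the first $h$.

Run the chain down the first $h$ entries of each column, using the link
$$-1+z_i+\bar z_i+z_{i+1}-z_iz_i\ge0 .$$
This says $z_{i+1}\ge z_i^2$. Pass from one column to the next using $z_{i+1}\ge z_i$. Then $M=mh(h-1)\ge ckS$. Steps 3 and 4 of Appendix E, together with Lemma D.1, give the remaining claims.

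**Part (c).** Put $\tau=2^{-2^M}$, and let $U$ be the point of the chain with $t=1/2$. Raise the constant term of the one violated link by $\tau$, obtaining matrices $R'^a$. Now $U$ is a solution. It defines a valid model $\theta'$, with operators $K'_y$ and stationary law $d'$.

Put $V=(\tilde U^*)^{-1}\tilde U$. Then
$$\Delta_y:=VK'_y-K^*_yV=\pi(a\mid o)(\tilde U^*)^{-1}(R'^a-R^a)\tilde UD_o ,$$
so $\sum_y\|\Delta_y\|_{1\to1}\le S^C\tau$. Since $\sum_y\|K^*_yx\|_1\le\|x\|_1$ for all $x$, induction gives
$$\sum_{|w|=n}\|VK'_wd'-K^*_wd\|_1\le\|Vd'-d\|_1+nS^C\tau .$$

The vector $x=Vd'-d$ has sum zero and satisfies $x=\bar K^*x+\sum_y\Delta_yd'$. Because of the hub, $\bar K^*$ contracts such vectors by $7/8$ in $\ell_1$. Hence $\|x\|_1\le8S^C\tau$. Applying $\mathbf 1^\top$ gives the total variation bound.

It remains to bound the distance from $\theta'$ to each relabeling of $\theta^*$.

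- A relabeling that moves a state out of its class changes an entry of $O$ by $1/2$.
- A nontrivial relabeling within a cell puts an entry of size at least $\eta/(4S)$ below the diagonal of the cell-to-marker block. That entry is zero in $\theta'$.
- Without relabeling, the marker entries that hold $z_1$ differ by at least $\eta/(8S)$.

In each case the distance is at least $S^{-C}$. ∎

## Appendix H

We prove Theorem 3.13 by applying Lemma D.1 with $R=T$ and $U^*=I$. The squaring now comes from matrix inversion, so no coefficients need to cancel:
$$U_c=\begin{pmatrix}1&u&w\\0&1&v\\0&0&1\end{pmatrix},\qquad U_c^{-1}=\begin{pmatrix}1&-u&uv-w\\0&1&-v\\0&0&1\end{pmatrix}.$$

**Step 1: Cells.** There are $N$ stages, and each has five cells:

- a cell $Q$ of the displayed form;
- a cell $A$ of this form with $v=0$;
- a cell $B$ of this form with $u=0$;
- two cells $L,L'$ of size two, with off-diagonal entries $u_L,u_{L'}$.

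With markers and one hub, there are $26N+1$ states.

Let all diagonal blocks of $T$ be positive, as well as all entries between the hub and the markers. Let $F_c$ and $P_c$ be positive wherever $\mathcal B_c$ permits, with the following exceptions.

- $(F_Q)_{12}=0$. This imposes $u_Q\ge0$.
- $(P_Q)_{23}=(P_Q)_{13}=0$. This imposes $v_Q\le0$ and $w_Q\le u_Qv_Q$.
- In the last stage, also $(F_Q)_{13}=0$. This imposes $w_Q\ge0$.

Write $x\preceq x'$ for an inequality $x\le\gamma x'$, where $\gamma$ is a ratio of two positive entries of $T$. Give the block from the hub to $A$ the pattern $(0,+,+)^\top$. Give the block from $B$ to the hub the pattern $(+,+,0)$. These impose $u_A\preceq-w_A$ and $-v_B\preceq w_B$.

**Step 2: Comparisons between cells.** Choose an entry $(l,j)$ of a source cell and an entry $(i,k)$ of a target cell, both above the diagonal. Let the block $M$ between them vanish on the corner formed by rows $\ge i$ and columns $\le j$, except that $M_{il}$ and $M_{kj}$ are positive. Let $M$ be positive outside this corner.

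Both $U_c$ and $U_{c'}^{-1}$ are upper triangular. The same corner of $U_{c'}^{-1}MU_c$ is therefore supported on row $i$ and column $j$. Its $(i,j)$ entry is
$$M_{il}(U_c)_{lj}+M_{kj}(U_{c'}^{-1})_{ik}.$$
The other corner entries impose only $u\ge0$ in the source when $(l,j)=(1,3)$, and $v\le0$ in the target when $(i,k)=(1,3)$.

In each stage, use such blocks for the source–target pairs
$$(u_L,u_Q),\quad(u_A,u_L),\quad(w_A,v_Q),\quad(v_Q,v_B),\quad(u_{L'},w_B),\quad(u_Q,u_{L'}).$$
Also use one from $w_Q$ in stage $i$ to $v_Q$ in stage $i+1$. These occupy distinct ordered pairs of cells. All remaining blocks are zero.

**Step 3: The resulting system.** In each stage, the zeros of $T$ impose
$$0\le u_Q\preceq u_L\preceq u_A\preceq-w_A\preceq-v_Q\preceq-v_B\preceq w_B\preceq u_{L'}\preceq u_Q.\tag{6}$$
With superscripts denoting stages, they also impose
$$u_Q^{i}\,(-v_Q^{i})\le-w_Q^{i},\qquad -w_Q^{i}\preceq-v_Q^{i+1}\ \ (i<N),\qquad -w_Q^{N}\le0.\tag{7}$$
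All the other sign conditions follow from (6). The positive entries of $T$ impose nothing near $U=I$.

The eight quantities in (6) are nonnegative and mutually comparable. By (7), they vanish in stage $N$, and so does $w_Q^N$. Descending through the stages gives $\mathcal Z=\{I\}$.

The matrix $T$ is irreducible with positive diagonal, so Assumption 3.4 holds. Lemma D.1 gives nondegeneracy and identifiability for every invertible $T$ with this pattern.

**Step 4: The exponent.** Let $U$ be near $I$ with $\operatorname{viol}(U)=\varepsilon$. Let $t_i$ be the largest absolute value of the eight quantities in stage $i$, and put $t_{N+1}=0$. By (6), each of the eight is at least $ct_i-C\varepsilon$. Then (7) gives
$$ct_i^2-C\varepsilon\le-w_Q^i\le C(t_{i+1}+\varepsilon).$$
Hence $\|U-I\|=\mathcal O(\varepsilon^{2^{-N}})$, and $\lambda\le2^N$.

Now suppose that in every stage the product of the eight ratios in (6) exceeds $1$. For any $u_Q\ge0$, we can then satisfy (6) by making its first seven comparisons tight. Start with $u_Q^1=t$, and choose the later values so that all constraints in (7) except the last are tight. Then $u_Q^{i+1}$ is a constant multiple of $(u_Q^i)^2$. The only violation is of order $t^{2^N}$, so $\lambda=2^N$.

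Invertibility and the condition on the ratios are open. They can hold together: take all off-diagonal entries small, and then decrease the denominator of one ratio in each stage, adjusting the diagonal. ∎

## Appendix I

We prove Theorem 3.14.

**Membership.** By Lemma 3.8(a), a nondegenerate model fails to be identifiable exactly when there are block-diagonal matrices $V,W$ with
$$WV=I,\qquad\mathbf 1^\top V=\mathbf 1^\top,\qquad WT_*V\ge0,\qquad\sum_{i,j}V_{ij}^2(1-V_{ij})^2>0 .$$
Given the first two conditions, the last says that $V$ is not a permutation matrix. This is an existential formula of polynomial size.

**Hardness.** Abrahamsen et al. (2022) prove that the following problem is $\exists\mathbb R$-complete: decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution in $[1/2,2]^N$. Rescale such a system to integer equations $g_j(z)=0$ on $[0,1]^N$. Add a variable $s\in[0,1]$ and impose
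$$s(1-s)=0,\qquad s\,g_j(z)=0\ \text{ for all }j,\qquad(1-s)z_i=0\ \text{ for all }i .$$

The origin is a solution. It is the only solution exactly when the original system has none.

Apply Theorem 3.10 at the origin. Each polynomial has bounded degree, bounded coefficients and boundedly many terms. The resulting HMM is therefore rational and can be computed in polynomial time. It is identifiable exactly when the original system is unsolvable.

Finally, with one action, Lemma D.1 depends on $O$ only through its alias classes. We may therefore replace $O$ by a binary kernel with a different bias on each class, or by the deterministic class label. ∎
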